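\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\operatorname{pf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kopt}{k^{\rm opt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{An approximation scheme and hardness results for loading pattern optimization: the discretized multigroup neutron diffusion equations}
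\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study how well one can solve the loading pattern problem: arrange $K$ given fuel assemblies so as to maximize the effective multiplication factor, under a bound on the power peaking factor. We consider finite volume multigroup diffusion on a square core with Dirichlet conditions, a fixed mesh per assembly, and fissile materials with coefficients in a fixed range. When absorption may be added freely in each cell and energy group, we give an algorithm which reaches the global optimum up to a factor $1-\eps$ and respects the peaking bound up to a factor $1+\eps$. Its running time is $\exp(\eps^{-C})$ times a fixed polynomial in the size of the input. Without a peaking bound, no added absorption is needed. The algorithm uses a reduced model whose dimension does not depend on $K$, and it requires no spectral gap estimate. It rests on a theorem which splits any core into independent blocks of bounded size after a local rearrangement of the assemblies. Because the problem is not symmetric, this statement fails without the rearrangement. Lastly, we show that, unless $\mathrm{P}=\mathrm{NP}$, the running time cannot be polynomial in $1/\eps$, and that without added absorption the least peaking factor cannot be approximated in polynomial time within $K^{1-\delta}$ for any $\delta>0$.
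\end{abstract}

\section{Introduction}

This work is concerned with the global optimization of a non-symmetric eigenvalue problem over a very large set of parameter values. The parameter is the loading pattern of a power reactor, that is, the arrangement of $K$ given fuel assemblies in the core. One looks for a pattern which maximizes the effective multiplication factor $k$ while the power peaking factor, the ratio of the largest to the mean assembly power, stays below a given bound~\cite{HT}.

This problem motivates the reduced basis method of Conjungo Taumhas, Dusson, Ehrlacher, Leli\`evre and Madiot~\cite{CDELM,CEDLM}. Their method speeds up the evaluation of one pattern, and estimates the error by residual norms times a prefactor which is calibrated heuristically. It does not address the search among the $K!$ patterns. In practice, this search relies on perturbation theory and integer programming~\cite{HT}, or on simulated annealing and genetic algorithms~\cite{KGS}. The closest mathematical works are those of Allaire and Castro~\cite{AC} and Thevenot~\cite{Th}, who relax the problem by homogenization. None of these approaches bounds the distance from the computed pattern to the global optimum. We know of no earlier polynomial-time algorithm with such a bound, and of no proof of hardness for the diffusion model.

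The natural idea is to cut the core into blocks of bounded size and to treat them separately, as in the shifting method for planar problems~\cite{Ba,HM}. There are two obstacles. The first is that the multigroup operator is not symmetric and can have a drift~\cite{Ca}. Neutrons may then circulate around the whole core, and cutting can reduce $k$ by an arbitrarily large factor, however large the blocks are (Proposition~\ref{prop:fail}). The second is that the peaking factor is a property of the eigenvector. Its sensitivity is governed by the prefactors of~\cite{CDELM}, for which no bound uniform in the pattern and in $K$ is available.

We obtain three results. They concern a finite volume model on a square core, with Dirichlet conditions, a fixed mesh per assembly, and fissile materials with coefficients in a fixed range. We allow an idealized absorber $\sigma\ge0$, chosen freely in each cell and energy group.

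First, we prove that any core can be split into independent blocks of side at most $\eps^{-21}$, at a relative cost $O(\eps)$ in both $k$ and the peaking factor, provided that the assemblies are rearranged inside each block and the absorber is adjusted (Theorem~\ref{thm:blocks}). Roughly speaking, a block which depends on a weak inflow of neutrons must contain many small regions that amplify the flux. These regions can be moved, turned and connected into closed rings, which replace the inflow.

Second, we deduce an approximation scheme (Theorem~\ref{thm:scheme}). Let $\kopt(\beta)$ be the optimal multiplication factor over all patterns and absorbers with peaking factor at most $\beta$. In time $\exp(\eps^{-C})$ times a fixed polynomial in the size of the input, we compute a pattern and an absorber such that
\[
k\ge(1-\eps)\,\kopt(\beta),\qquad \text{peaking factor}\le(1+\eps)\,\beta .
\]
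The offline stage depends neither on $K$ nor on the given assemblies. If there is no peaking constraint, the absorber can be removed.

Third, we show that two features of this scheme cannot be avoided unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). The running time cannot be polynomial in $1/\eps$. Moreover, without absorber, it is NP-hard to distinguish a bounded optimal peaking factor from one larger than $K^{1-\delta}$, although every pattern has peaking factor at most $K$.

These results are theoretical: the block size is far too large for industrial use, and we report no computations. Fuel depletion, non-fissile reflectors and the limit of vanishing mesh size are not treated.

The article is organized as follows. Section~\ref{sec:problem} presents the model and the optimization problem. The decomposition into blocks is proved in Section~\ref{sec:blocks}, and the resulting reduced model is studied in Section~\ref{sec:scheme}. Section~\ref{sec:hard} contains the hardness results.

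\section{The loading pattern problem}\label{sec:problem}

We describe the high-fidelity model in Section~\ref{sec:hf} and the optimization problem in Section~\ref{sec:opt}. Section~\ref{sec:sub} collects the properties of subsolutions which are used afterwards.

\subsection{High-fidelity model}\label{sec:hf}

Let us fix integers $r,G\ge1$ and a rational number $\alpha\in(0,1)$. Unless stated otherwise, $C$ denotes a positive constant which depends only on $(r,G,\alpha)$ and may change from line to line. Inequalities between vectors or matrices are entrywise.

An \emph{assembly} is an $r\times r$ array of square cells. For energy groups $g\ne g'$ in $\{1,\dots,G\}$, each cell carries a diffusion coefficient $D_g$, an absorption cross section $\Sigma_{a,g}$, a scattering cross section $\Sigma_{g\to g'}$, a production cross section $(\nu\Sigma_f)_g$ and a fission spectrum $\chi_g$. The mesh size is absorbed into $D_g$. The following assumption is in force throughout.

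\begin{assumption}\label{ass}
In every cell, $D_g$, $\Sigma_{a,g}$ and $(\nu\Sigma_f)_g$ belong to $[\alpha,1/\alpha]$, while $\chi_g$ and $\Sigma_{g\to g'}$ belong to $\{0\}\cup[\alpha,1/\alpha]$. Every group can be reached from a group with $\chi_g>0$ by a possibly empty chain of nonzero scattering cross sections.
\end{assumption}

A \emph{loading} $\mu$ of a rectangle $Q\subset\Z^2$ places an assembly at each position $x\in Q$. A \emph{rearrangement} of $\mu$ permutes its assemblies and rotates them by multiples of a quarter-turn. The unknowns are the pairs $i=(c,g)$ of a cell and a group. We write $x(i)$ for the position which contains $c$, measure distances in the maximum norm, and set $|i-j|:=|x(i)-x(j)|_\infty$. The cell-centered finite volume scheme gives
\begin{align*}
(A_\mu u)_{c,g}&=\sum_{c'\sim c}d_g(c,c')\,(u_{c,g}-u_{c',g})+\Big(\Sigma_{a,g}+\sum_{g'\ne g}\Sigma_{g\to g'}\Big)u_{c,g}-\sum_{g'\ne g}\Sigma_{g'\to g}\,u_{c,g'},\\
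(B_\mu u)_{c,g}&=\chi_g\,(F_\mu u)_c,\qquad\qquad (F_\mu u)_c=\sum_{g'}(\nu\Sigma_f)_{g'}\,u_{c,g'} .
\end{align*}
The cross sections are those of $c$, the first sum runs over the four neighbors of $c$, and $d_g(c,c')$ is the harmonic mean of $D_g(c)$ and $D_g(c')$. If $c'$ lies outside $Q$, we set $u_{c',g}=0$ and $d_g(c,c')=2D_g(c)$, which is the Dirichlet condition. For a rectangle $Q'\subset Q$, the restriction $\mu|Q'$ is a loading in its own right, with Dirichlet conditions around $Q'$.

An \emph{absorber} is a nonnegative diagonal matrix $\sigma$. The matrix $A_\mu+\sigma$ has nonpositive off-diagonal entries and column sums at least $\alpha$, so its inverse is nonnegative. By Assumption~\ref{ass}, all entries of $(A_\mu+\sigma)^{-1}B_\mu$ are positive. The Perron--Frobenius theorem gives a unique $k_{\mu,\sigma}>0$, and a vector $u_{\mu,\sigma}>0$ unique up to scaling, such that
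\begin{equation}\label{eq:hf}
(A_\mu+\sigma)\,u_{\mu,\sigma}=\frac1{k_{\mu,\sigma}}\,B_\mu u_{\mu,\sigma}.
\end{equation}
We write $k_\mu:=k_{\mu,0}$, and note that $k_{\mu,\sigma}\le k_\mu$.

\subsection{Optimization problem}\label{sec:opt}

The \emph{core} is the square $\{1,\dots,n\}^2$, and an \emph{inventory} is a list of $K=n^2$ assemblies, which may all be different. A loading of the inventory uses each of them once, in any of its four rotations. The power at a position and the peaking factor are
\[
P^\mu_x(u):=\sum_{c\text{ in }x}(F_\mu u)_c,\qquad
\pf(\mu,\sigma):=\frac{K\max_xP^\mu_x(u_{\mu,\sigma})}{\sum_xP^\mu_x(u_{\mu,\sigma})}\in[1,K].
\]
For $\beta\in[1,K]$, the quantity of interest is
\begin{equation}\label{eq:opt}
\kopt(\beta):=\sup\{k_{\mu,\sigma}:\ \mu\text{ a loading of the inventory},\ \sigma\ge0,\ \pf(\mu,\sigma)\le\beta\}.
\end{equation}
In particular, $\kopt(K)=\max_\mu k_\mu$. We study~\eqref{eq:opt} through the \emph{capacity} of a loading of a rectangle, which is the value of the linear program
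\begin{equation}\label{eq:cap}
\Pi_\mu(\lambda):=\max\Big\{\sum_xP^\mu_x(v):\ v\ge0,\ \ A_\mu v\le\lambda B_\mu v,\ \ \max_xP^\mu_x(v)\le1\Big\}.
\end{equation}
It is nondecreasing in $\lambda$. We shall often use that $v_i\le P^\mu_{x(i)}(v)/\alpha$ when $v\ge0$.

Let $A_c$ be the $G\times G$ diagonal block of $A_\mu$ at a cell $c$, and let $\chi$ be the fission spectrum of this cell. By Assumption~\ref{ass},
\begin{equation}\label{eq:Ac}
0\le A_c^{-1}\le C,\qquad A_c^{-1}\chi\ge C^{-1}\one .
\end{equation}

\begin{lemma}\label{lem:cap}
The following statements hold.
\begin{enumerate}
\item[(i)] If $\pf(\mu,\sigma)\le\beta$, then $\Pi_\mu(1/k_{\mu,\sigma})\ge K/\beta$. Conversely, if $u>0$ and $A_\mu u\le\lambda B_\mu u$, then $\sigma_{ii}:=(\lambda B_\mu u-A_\mu u)_i/u_i$ defines an absorber with $k_{\mu,\sigma}=1/\lambda$ and $u_{\mu,\sigma}=u$.
\item[(ii)] $\Pi_\mu(\lambda)=0$ if $\lambda k_\mu<1$, and $\Pi_\mu(\lambda)\ge1$ otherwise.
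\item[(iii)] There are constants $0<\lambda_-<\lambda_+$, depending only on $(r,G,\alpha)$, such that $1/k_\mu$ and $1/\kopt(\beta)$ always belong to $[\lambda_-,\lambda_+]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from~\eqref{eq:hf}. If $v\ne0$ is admissible in~\eqref{eq:cap}, then $v\le\lambda A_\mu^{-1}B_\mu v$, and pairing with the left Perron vector gives $\lambda k_\mu\ge1$. If $\lambda k_\mu\ge1$, then $u_{\mu,0}$, scaled to have largest power $1$, is admissible. This proves (ii).

Summing the rows of~\eqref{eq:hf} gives $k_{\mu,\sigma}\le G/\alpha^3$. Next, let $u_c=s_cA_c^{-1}\chi$ in each cell, with $s_c>0$ such that $(F_\mu u)_c=1$. By~\eqref{eq:Ac}, $u>0$ and $s_c\le C$. The entries of $A_\mu$ outside the blocks $A_c$ are nonpositive, so $(A_\mu u)_c\le s_c\chi\le C(B_\mu u)_c$. By (i), every loading has an absorber with constant power and $k_{\mu,\sigma}\ge1/C$. This proves (iii).
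\end{proof}

\subsection{Subsolutions}\label{sec:sub}

From now on $\lambda\in[\lambda_-,2\lambda_+]$. Until the end of Section~\ref{sec:scheme}, $\eps$ is the inverse of an integer and is smaller than a threshold which depends only on $(r,G,\alpha)$. Let us introduce the nonnegative matrix
\[
W_\mu=W_\mu(\lambda):=I-\diag(A_\mu)^{-1}(A_\mu-\lambda B_\mu).
\]
The inequality $A_\mu v\le\lambda B_\mu v$ is equivalent to $v\le W_\mu v$. For $\delta\ge0$, we call $v\ge0$ a \emph{$\delta$-subsolution} if $v\le e^\delta W_\mu v$. A \emph{path} of length $t$ is a sequence of unknowns $i_0,\dots,i_t$ whose \emph{weight} $\prod_{s<t}(W_\mu)_{i_si_{s+1}}$ is positive.

\begin{lemma}\label{lem:W}
There is a constant $C_0\ge2$ with the following properties, for every loading of a rectangle.
\begin{enumerate}
\item[(i)] The row sums of $W_\mu$ are at most $C_0$, and $(W_\mu)_{ij}=0$ if $|i-j|>1$.
\item[(ii)] For all $i,j$, there is a path from $i$ to $j$ of length at most $C_0(|i-j|+1)$ and weight at least $C_0^{-(|i-j|+1)}$, inside the smallest rectangle containing $x(i)$ and $x(j)$.
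\item[(iii)] Row $i$ depends only on the assemblies within distance $1$ of $x(i)$, and is preserved when these are translated or rotated together. Its entries do not decrease if an empty neighboring position receives an assembly.
\end{enumerate}
\end{lemma}

\begin{proof}
The diagonal entries of $A_\mu$, and the nonzero entries of $W_\mu$, lie in $[1/C,C]$. This gives (i). A path can move between adjacent cells within a group. Within a cell, it can follow a scattering chain backwards to a group with $\chi_g>0$, and from there reach any group through $B_\mu$. This gives (ii). For (iii), filling an empty position can only decrease $\diag(A_\mu)$, since the harmonic mean of $D$ and $D'$ is at most $2D$.
\end{proof}

By (iii), admissible vectors for disjoint rectangles $Q$ can be extended by zero and added. Hence
\begin{equation}\label{eq:super}
\Pi_\mu(\lambda)\ge\sum_Q\Pi_{\mu|Q}(\lambda).
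\end{equation}

\begin{lemma}\label{lem:smooth}
Let $S_\mu:=(I-\eps W_\mu)^{-1}$ and let $v\ne0$ be a $\delta$-subsolution. Then $\bar v:=S_\mu v$ is a positive $\delta$-subsolution, $v\le\bar v\le v+C\eps\|v\|_\infty\one$, and
\begin{equation}\label{eq:harnack}
\bar v_i\ge e^{-(|i-j|+1)/(10\eps)}\,\bar v_j\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $S_\mu=\sum_{t\ge0}(\eps W_\mu)^t$ is nonnegative and commutes with $W_\mu$, and $\|S_\mu-I\|_\infty\le C\eps$. Moreover, $\bar v\ge(\eps W_\mu)^t\bar v$ for every $t$. Lemma~\ref{lem:W}(ii) thus gives $\bar v_i\ge(\eps^{C_0}/C_0)^{|i-j|+1}\bar v_j$, which implies~\eqref{eq:harnack} for small $\eps$.
\end{proof}

The next lemma trades the factor $e^\delta$ for a small change of $\lambda$.

\begin{lemma}\label{lem:repair}
Let $a\ge1$ be fixed and let $v\ne0$ be an $a\eps$-subsolution. There is a vector $u>0$ such that
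\[
A_\mu u\le(\lambda+C\eps)B_\mu u,\qquad v\le u\le v+C\eps\|v\|_\infty\one,
\]
where $C$ also depends on $a$. For rational data, $u$ is computable in polynomial time.
\end{lemma}

\begin{proof}
Let $\bar v=S_\mu v$ and $s=F_\mu\bar v$. Since $\bar v-W_\mu\bar v\le a\eps\bar v$, there is an integer constant $C_1$ such that $((A_\mu-\lambda B_\mu)\bar v)_c\le C_1\eps s_c\one$ in each cell. By~\eqref{eq:Ac}, there is an integer constant $C_2$ such that $\zeta_c:=A_c^{-1}(C_2\chi-\one)$ satisfies $0\le\zeta_c\le C$. Set $u_c:=\bar v_c+C_1\eps s_c\zeta_c$. The entries of $A_\mu$ outside the blocks $A_c$ are nonpositive, so
\[
(A_\mu u)_c\le\lambda s_c\chi+C_1\eps s_c\one+C_1\eps s_c(C_2\chi-\one)=(\lambda+C_1C_2\eps)(B_\mu\bar v)_c .
\]
We conclude with $\bar v\le u$.
\end{proof}

\section{Decomposition into independent blocks}\label{sec:blocks}

This section proves an approximate converse of~\eqref{eq:super}. Section~\ref{sec:fail} shows that there is no such converse if the loading is kept fixed. The rearrangement is built in Sections~\ref{sec:rings} and~\ref{sec:closing}, and applied to the whole core in Section~\ref{sec:whole}.

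\subsection{Failure of restriction}\label{sec:fail}

The following example is a two-group version of the sensitivity to boundary conditions which is familiar from the Hatano--Nelson model~\cite{HN}. It is not used in the later proofs.

\begin{proposition}\label{prop:fail}
Let $r=1$ and $G=2$. For every $\delta>0$ there is an $\alpha>0$ with the following property. For every $n\ge4$, there is a loading $\mu$ of the core such that $k_{\mu|Q}\le\delta k_\mu$ for all rectangles $Q$ whose two sides are shorter than $n$.
\end{proposition}

\begin{proof}
Number the boundary cells cyclically by $j\in\Z/(4n-4)\Z$. Take $\chi=(1,0)$, $\Sigma_{a,g}=1$ and $\Sigma_{2\to1}=0$ everywhere. Let all other coefficients equal $\alpha$, with the following exceptions on the boundary, where congruences are modulo $4$:
\[
D_1=1\text{ if }j\equiv0,1,2,\quad D_2=1\text{ if }j\equiv2,3,0,\quad \Sigma_{1\to2}=1\text{ if }j\equiv2,\quad(\nu\Sigma_f)_2=1\text{ if }j\equiv0 .
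\]
The multiplication factor is the spectral radius of the cell-to-cell matrix $M=FA^{-1}\chi$. A neutron born at $j\equiv0$ can diffuse to $j+2$, change group, diffuse to $j+4$ and cause a fission. The diagonal of $A_\mu$ is at most $10$, so this path in the Neumann series of $A_\mu^{-1}$ gives $M_{j+4,j}\ge10^{-6}$. Hence $k_\mu\ge10^{-6}$.

The rectangle $Q$ meets the boundary in an arc, possibly empty, with at most one corner. One of the functions $\theta(x)=\pm x_1\pm x_2$ increases by $1$ at each step along this arc. Let $A^0,F^0,M^0$ be the limits as $\alpha\to0$ of the matrices of $\mu|Q$. The matrix $A^0$ is block diagonal, with blocks of size at most $6$ and bounded inverse. The matrix $M^0$ only sends a cell of the arc to a cell $2$, $3$ or $4$ steps further.

Conjugate all matrices by $\diag(\kappa^{-\theta})$, where $\kappa>1$. Then $M^0$ has $\ell^\infty$ norm at most $C\kappa^{-2}$, with $C$ absolute. The norm of $(A^0)^{-1}$ is at most $C_\kappa$, and those of $A-A^0$ and $F-F^0$ are at most $C_\kappa\alpha$. Thus $k_{\mu|Q}\le C\kappa^{-2}+C'_\kappa\alpha$ for small $\alpha$, uniformly in $n$ and $Q$. We choose $\kappa$ large and then $\alpha$ small.
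\end{proof}

\subsection{Amplifiers and rings}\label{sec:rings}

We use the scales
\begin{equation}\label{eq:scales}
m=\eps^{-3},\quad L=4m^2,\quad \ell=\eps^{-18},\quad T=\eps^{-19},\quad w=\eps^{-20},\quad R=\eps^{-21}.
\end{equation}
Let $\mu$ be a loading of a rectangle $Q$. An unknown $i$ is called \emph{active} if $\big((e^{2\eps}W_\mu)^m\one\big)_i>1$.

\begin{definition}
A \emph{bridge} from $i$ to $j$ is a path whose positions stay in the closed vertical strip bounded by the columns of $x(i)$ and $x(j)$. For $1\le t\le m$, the family of all bridges of length $t$ from $i$ to $j$ is an \emph{amplifier} if its total weight for the matrix $e^{3\eps}W_\mu$ is at least $C_0^5$. Its \emph{displacement} is $x(j)-x(i)$. Its \emph{footprint} is the set of positions of $Q$ within distance $1$ of a position visited by one of these bridges.
\end{definition}

By Lemma~\ref{lem:W}(iii), the weights of these paths do not decrease when the assemblies of the footprint are moved rigidly to another place in $Q$. The next proof uses the bridge decomposition which Hammersley and Welsh~\cite{HW} introduced for self-avoiding walks.

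\begin{lemma}\label{lem:amp}
If $i$ is active, there is an amplifier whose footprint lies within distance $2m+1$ of $x(i)$.
\end{lemma}

\begin{proof}
Consider a path of length $m$ from $i$, and let $X_t$ be its column at time $t$. Let $t_0$ be a time at which $X$ is minimal. Let $t_1$ be the last time at which $X$ reaches its maximum over $[t_0,m]$, let $t_2$ be the last time at which it reaches its minimum over $[t_1,m]$, and continue alternately until time $m$. Each piece is a bridge. From the second piece on, the horizontal spans are positive and strictly decreasing, and their sum is at most $m$. There are therefore at most $1+\sqrt{2m}$ pieces. Doing the same backwards from $t_0$, we cut the path into at most $5\sqrt m$ bridges of positive length.

Record the time and the unknown at the end of each piece. There are at most $Cm^3$ possibilities per piece. The total weight of the paths with a given record is at most the product of the weights of the corresponding families of bridges. If none of these families is an amplifier, then
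\[
e^{\eps m}<\big((e^{3\eps}W_\mu)^m\one\big)_i\le\sum_{1\le b\le5\sqrt m}(Cm^3C_0^5)^b\le e^{C\sqrt m\log m}.
\]
This is false for small $\eps$, since $\eps m=m^{2/3}$. The amplifier thus found starts within distance $m$ of $x(i)$ and has length at most $m$.
\end{proof}

We now close amplifiers into a ring. This step turns transient growth into spectral radius, much as the Berger--Wang theorem~\cite{BW} does for products of matrices.

\begin{lemma}\label{lem:ring}
Consider $3m$ pairs of amplifiers, such that all $6m$ footprints are disjoint and the two members of each pair have the same displacement. Let $Q_0\subset Q$ be a square of side $L$. The footprints can be moved rigidly to disjoint subsets of $Q_0$ in such a way that every loading $\mu'$ of $Q$ which contains the moved footprints has a nonzero $3\eps$-subsolution supported in $Q_0$.
\end{lemma}

\begin{proof}
Let $J=3m$. Using half-turns, we may assume that the members of the $p$-th pair have displacements $(a_p,b_p)$ and $-(a_p,b_p)$, with $0\le a_p\le m$ and $|b_p|\le m$. Set $y_1=0$ and $y_{p+1}=y_p+(a_p+3,b_p)$. Place the first member from $y_p$ to $y_p+(a_p,b_p)$, and the second from $y_p+(a_p,b_p+3m)$ to $y_p+(0,3m)$.

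Since the paths are bridges, the footprints of the $p$-th pair lie in the columns $-1,\dots,a_p+1$, counted from $y_p$. Different pairs thus occupy different columns. The two footprints of a pair lie within $m+1$ rows of $y_p$ and of $y_p+(0,3m)$ respectively, so they are disjoint too. The whole figure has width at most $J(m+3)$ and height at most $Jm+5m+3$, and we translate it into $Q_0$.

Follow the first members from $p=1$ to $p=J$, then the second members from $p=J$ to $p=1$, and return to the start. This requires $2(J-1)$ links over distance $3$ and two links over distance $3m$. Lemma~\ref{lem:W}(ii) provides them inside $Q_0$, whatever the other assemblies are. We obtain closed paths with a common starting point and a common positive length. Their total weight for $e^{3\eps}W_{\mu'}$ is at least
\[
C_0^{10J}\,C_0^{-8(J-1)}\,C_0^{-2(3m+1)}=C_0^{6}\ge1 .
\]
The principal submatrix of $e^{3\eps}W_{\mu'}$ on $Q_0$ therefore has spectral radius at least $1$. A corresponding nonnegative eigenvector, extended by zero, is the required subsolution.
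\end{proof}

\subsection{Closing a block}\label{sec:closing}

The next result is the main step. It starts from a vector which satisfies the subsolution inequality except where it is extremely small, and removes this exception.

\begin{proposition}\label{prop:closing}
Let $\mu$ be a loading of a rectangle $Q$ with sides in $[R/4,R]$. Let $v>0$ satisfy
\begin{align}
v_i&\le e^{(|i-j|+1)/\eps}\,v_j&&\text{for all }i,j,\label{eq:h1}\\
v_i&\le e^{2\eps}(W_\mu v)_i&&\text{whenever }v_i>e^{-T}.\label{eq:h2}
\end{align}
Then there are a rearrangement $\mu'$ of $\mu$ and a $3\eps$-subsolution $v'$ for $\mu'$ such that
\begin{equation}\label{eq:closing}
P^\mu_x(v)-e^{-T/4}\le P^{\mu'}_x(v')\le P^\mu_x(v)+C\eps\qquad\text{for all }x\in Q.
\end{equation}
\end{proposition}

\begin{proof}
Write $\widetilde W=e^{2\eps}W_\mu$ and $z=\sum_{t=0}^{m-1}\widetilde W^t\one$. Then $z\ge\one$ and $\widetilde Wz=z-\one+\widetilde W^m\one$, so that
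\begin{equation}\label{eq:z}
(\widetilde Wz)_i\le z_i\qquad\text{if $i$ is not active.}
\end{equation}
By Lemma~\ref{lem:W}(i), we can choose $\Delta=Cm$ such that $z$ and $\widetilde Wz$ are bounded by $\frac\eps2e^\Delta$. Consider the disjoint bands
\[
\big(e^{-T+s\Delta},\,e^{-T+(s+1)\Delta}\big],\qquad s=0,\dots,\lfloor T/(2\Delta)\rfloor-1 .
\]
They are all contained in $(e^{-T},e^{-T/2}]$.

\medskip\noindent\emph{First case: some band $(\eta,\eta e^\Delta]$ contains no value $v_i$ with $i$ active.} Take $\mu'=\mu$ and $v'=(v-\eta z)_+$. Since $\eta z\le e^{-T/2}$, estimate~\eqref{eq:closing} holds. Let $v'_i>0$. Then $v_i>\eta\ge e^{-T}$, and~\eqref{eq:h2} gives
\[
(\widetilde Wv')_i\ge v_i-\eta(\widetilde Wz)_i .
\]
If $i$ is not active, the right-hand side is at least $v'_i$ by~\eqref{eq:z}. If $i$ is active, then $v_i>\eta e^\Delta$, and the right-hand side is at least $(1-\eps/2)v_i\ge e^{-\eps}v'_i$. Hence $v'$ is a $3\eps$-subsolution.

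\medskip\noindent\emph{Second case: every band contains such a value.} Let $Y$ be the set of positions which carry an unknown $i$ with $v_i\le e^{-T/2}$. At least $T/(Cm)$ positions of $Y$ carry an active unknown. Among them, we select greedily at least $T/(Cm^3)=\eps^{-10}/C$ positions at mutual distances larger than $4m+2$. Lemma~\ref{lem:amp} gives as many amplifiers, with disjoint footprints. There are at most $(2m+1)^2\le C\eps^{-6}$ displacements, so we can form $\eps^{-10}/C$ disjoint pairs of amplifiers with equal displacements.

Let $Y_0$ be a maximal subset of $Y$ with mutual distances at least $\ell$. It has at most $(R/\ell+1)^2\le4\eps^{-6}$ points. For each of them, choose a square of side $L$ in $Q$ which contains it. These squares are disjoint. Building a ring in each square requires at most $12m\eps^{-6}=12\eps^{-9}$ pairs in total, and that many are available for small $\eps$.

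Lemma~\ref{lem:ring} thus defines a bijection from a union $U$ of footprints to a subset $U'$ of the squares. We extend it to a permutation of $U\cup U'$ and leave all other assemblies in place. This defines $\mu'$. All moved assemblies lie within distance $L$ of $Y$. Let $Y^+$ be the set of positions of $Q$ within distance $L+1$ of $Y$. Outside $Y^+$, the rows of $W_{\mu'}$ and $W_\mu$ agree. On $Y^+$, estimate~\eqref{eq:h1} gives
\[
v\le e^{-T/2+(L+2)/\eps}\le e^{-T/3}.
\]

Normalize the subsolution of each ring to have maximum $1$, let $\phi_0$ be their sum, and set $\phi=\eps S_{\mu'}\phi_0$. By Lemma~\ref{lem:smooth}, $\phi$ is a $3\eps$-subsolution for $\mu'$, and $\phi\le2\eps$. Every point of $Y^+$ is within distance $\ell+2L+1$ of an unknown where $\phi_0=1$. Since $\ell/\eps=T$, estimate~\eqref{eq:harnack} yields
\[
\phi\ge\eps\,e^{-(\ell+2L+2)/(10\eps)}\ge e^{-T/3}\ge v\qquad\text{on }Y^+ .
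\]

Set $v'=\max(v,\phi)$. Where $v'_i=\phi_i$, we have $v'_i\le e^{3\eps}(W_{\mu'}\phi)_i\le e^{3\eps}(W_{\mu'}v')_i$. At the other unknowns, $x(i)\notin Y^+$ and $v_i>e^{-T/2}$, so the same inequality follows from~\eqref{eq:h2}. Finally, outside $Y^+$ the assemblies are unchanged and $v\le v'\le v+2\eps$. On $Y^+$, we have $P^\mu_x(v)\le Ce^{-T/3}$ and $0\le P^{\mu'}_x(v')\le C\eps$. This proves~\eqref{eq:closing}.
\end{proof}

\subsection{Decomposition of the core}\label{sec:whole}

Let $n>R$. For $s\in\Z/R\Z$, cut $\{1,\dots,n\}$ between $t$ and $t+1$ for all $t\equiv s$ with $1\le t<n$. We call $s$ admissible if all the resulting intervals have at least $R/4$ elements. At least half of the values of $s$ are admissible. A \emph{grid} is the partition of the core into rectangles, called \emph{blocks}, given by an admissible value in each coordinate. If $n\le R$, the only grid consists of the core itself. There are at most $R^2$ grids, and each has blocks of at most nine shapes.

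\begin{theorem}[Block decomposition]\label{thm:blocks}
Under Assumption~\ref{ass}, let $\mu$ be a loading of a square core of any size, let $\lambda\in[\lambda_-,2\lambda_+]$, and let $1/\eps$ be a sufficiently large integer. There are a grid, with blocks $Q$ of sides at most $R=\eps^{-21}$, and a loading $\mu'$ obtained by rearranging $\mu$ inside each block, such that
\[
\sum_Q\Pi_{\mu'|Q}(\lambda+C\eps)\ \ge\ (1-C\eps)\,\Pi_\mu(\lambda).
\]
The constant $C$ and the threshold on $\eps$ depend only on $(r,G,\alpha)$.
\end{theorem}

\begin{remark}
Take $\lambda=1/k_\mu$. By Lemma~\ref{lem:cap}, some block satisfies $k_{\mu'|Q}\ge(1-C\eps)k_\mu$. The multiplication factor of any core is thus nearly attained by at most $\eps^{-42}$ of its own assemblies. By Proposition~\ref{prop:fail}, this is false in general with $\mu'=\mu$.
\end{remark}

\begin{proof}
We may assume that $n>R$ and $\Pi_\mu(\lambda)>0$. Let $u$ be a maximizer in~\eqref{eq:cap}, let $\bar u=S_\mu u$, and write $p_x=P^\mu_x(\bar u)$. By Lemma~\ref{lem:smooth}, $0<p_x\le1+C\eps$ and $\sum_xp_x\ge\Pi_\mu(\lambda)$.

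For a given grid, let $\Gamma$ be the set of positions adjacent to a cut, and let
\[
h(x)=\exp\big(-2\eps\,(w-\dist(x,\Gamma))_+\big).
\]
For each $x$, the proportion of grids with $h(x)<1$ is at most $Cw/R=C\eps$. By averaging, as in~\cite{Ba,HM}, we can fix a grid such that
\begin{equation}\label{eq:shift}
\sum_xh(x)p_x\ge(1-C\eps)\sum_xp_x .
\end{equation}

On a block $Q$, set $p_Q=\max_{x\in Q}p_x$ and $v_i=h(x(i))\bar u_i/p_Q$. The function $\log h$ is $2\eps$-Lipschitz, so~\eqref{eq:h1} follows from~\eqref{eq:harnack}. On $\Gamma$, we have $v\le e^{-2T}/\alpha\le e^{-T}$. Away from $\Gamma$, the rows of $W_{\mu|Q}$ and $W_\mu$ agree, so $\bar u\le W_\mu\bar u$ gives~\eqref{eq:h2} for $\mu|Q$.

We apply Proposition~\ref{prop:closing}, multiply the resulting vector by $p_Q$, and apply Lemma~\ref{lem:repair} if it is nonzero. The vector obtained is admissible for $\Pi_{\mu'|Q}(\lambda+C\eps)$ after division by $1+C\eps$. Therefore
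\[
(1+C\eps)\,\Pi_{\mu'|Q}(\lambda+C\eps)\ge\sum_{x\in Q}h(x)p_x-R^2e^{-T/4}p_Q\ge\sum_{x\in Q}(h(x)-\eps)\,p_x .
\]
We sum over the blocks and use~\eqref{eq:shift}.
\end{proof}

\section{Reduced model and approximation scheme}\label{sec:scheme}

We now turn Theorem~\ref{thm:blocks} into an algorithm. The reduced model is described in Section~\ref{sec:rom} and analyzed in Section~\ref{sec:guarantee}. It is a configuration program of the kind used for bin packing~\cite{FL}.

\subsection{Offline and online stages}\label{sec:rom}

We round each nonzero coefficient down to a number of the form $\alpha(1+\eps)^j$, with $j\ge0$ an integer. This preserves Assumption~\ref{ass}. A \emph{type} is a rounded assembly up to rotation, and there are at most $\eps^{-C}$ types. Each entry of $W_\mu$ is built from the coefficients by a bounded number of sums, products and quotients of positive terms. Hence a loading $\mu$ and its rounding $\hat\mu$ satisfy
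\begin{equation}\label{eq:round}
e^{-C\eps}W_{\hat\mu}\le W_\mu\le e^{C\eps}W_{\hat\mu},\qquad P^{\hat\mu}_x(v)\le P^\mu_x(v)\le(1+\eps)P^{\hat\mu}_x(v)\quad\text{for }v\ge0.
\end{equation}

Let $\Lambda=\eps\Z\cap[\lambda_-,2\lambda_+]$. The \emph{dictionary} $\mathcal D$ is the set of all loadings by rounded assemblies of rectangles with sides at most $R$, up to translation. It has at most $\exp(\eps^{-C})$ elements. In the offline stage, we compute $\Pi_\tau(\lambda)$ and a maximizer $v_{\tau,\lambda}$, called a snapshot, for all $\tau\in\mathcal D$ and $\lambda\in\Lambda$.

In the online stage, let $K_t$ be the number of assemblies of type $t$ in the inventory, and let $K_t(\tau)$ be their number in $\tau$. For a grid with $N_s$ blocks of shape $s$, and for $\lambda\in\Lambda$, the reduced problem is to find integers $y_\tau\ge0$ which
\begin{equation}\label{eq:red}
\text{maximize }\sum_\tau y_\tau\Pi_\tau(\lambda)\quad\text{subject to}\quad\sum_{\tau\text{ of shape }s}y_\tau\le N_s\ \ \forall s,\qquad\sum_\tau y_\tau K_t(\tau)\le K_t\ \ \forall t.
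\end{equation}
Its numbers of variables and constraints are bounded independently of $K$.

\begin{lemma}\label{lem:ip}
A feasible point of~\eqref{eq:red}, with value at least $1-\eps$ times the optimum, can be computed in time $\exp(\eps^{-C})(1+\log K)^C$.
\end{lemma}

\begin{proof}
Let $N\le\eps^{-C}$ be the number of constraints. An optimal vertex of the linear relaxation has at most $N$ nonzero entries. Rounding it down loses at most $NR^2$, which is sufficient if the optimum is at least $NR^2/\eps$. Otherwise, since every nonzero capacity is at least $1$, there is an optimal point with $\sum_\tau y_\tau\le NR^2/\eps$. There are at most $\exp(\eps^{-C})$ such points. We enumerate them and keep the better of the two results.
\end{proof}

Algorithm~\ref{alg} summarizes the method. The integer constant $C_*$ is fixed in the proof below.

\begin{algorithm}[ht]
\caption{\textsc{Block loading algorithm}}\label{alg}
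\begin{algorithmic}
\STATE{\bf Input:} an inventory, a peaking bound $\beta$, a tolerance $\eps$
\STATE Offline: compute $\Pi_\tau(\lambda)$ and $v_{\tau,\lambda}$ for $\tau\in\mathcal D$ and $\lambda\in\Lambda$.
\STATE Solve~\eqref{eq:red} by Lemma~\ref{lem:ip}, for each grid and each $\lambda\in\Lambda$.
\STATE Among the solutions $y$ of value at least $(1-C_*\eps)K/\beta$, select one with the least $\lambda$.
\STATE For each $\tau$, load $y_\tau$ blocks according to $\tau$, using assemblies of the required types.
\STATE Place the remaining assemblies arbitrarily, and call the loading $\mu$.
\STATE Let $v$ be the sum of the snapshots translated to their blocks.
\STATE Compute $u$ from $v$ by Lemma~\ref{lem:repair}, and $\sigma$ from $u$ by Lemma~\ref{lem:cap}(i).
\STATE{\bf Output:} $(\mu,\sigma)$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee of global optimality}\label{sec:guarantee}

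\begin{theorem}[Approximation scheme]\label{thm:scheme}
Fix $(r,G,\alpha)$. Consider an inventory of $K=n^2$ assemblies with rational coefficients satisfying Assumption~\ref{ass}, and a rational $\beta\in[1,K]$. Let $\mathsf b$ be the bit length of these data. For every $\eps_0\in(0,1/2]$, one can compute, in time $\exp(\eps_0^{-C})\,\mathsf b^{C}$, a loading $\mu$ of the inventory and an absorber $\sigma$ such that
\[
k_{\mu,\sigma}\ge(1-\eps_0)\,\kopt(\beta),\qquad\pf(\mu,\sigma)\le(1+\eps_0)\,\beta .
\]
For $\beta=K$, the same loading without absorber satisfies $k_\mu\ge(1-\eps_0)\max_{\mu'}k_{\mu'}$.
\end{theorem}

\begin{remark}
The vector $u$ of Algorithm~\ref{alg} is an exact positive eigenvector of~\eqref{eq:hf} for the output. The values $k_{\mu,\sigma}$ and $\pf(\mu,\sigma)$ are thus known exactly, and no prefactor has to be estimated.
\end{remark}

\begin{proof}
Let $(\mu_*,\sigma_*)$ be admissible in~\eqref{eq:opt}, with $\lambda_*:=1/k_{\mu_*,\sigma_*}\le1/\kopt(\beta)+\eps$. By Lemma~\ref{lem:cap}, $\Pi_{\mu_*}(\lambda_*)\ge K/\beta$. By~\eqref{eq:round} and Lemma~\ref{lem:repair}, the rounded loading satisfies
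\[
\Pi_{\hat\mu_*}(\lambda_*+C\eps)\ge(1-C\eps)K/\beta .
\]
Apply Theorem~\ref{thm:blocks} to $\hat\mu_*$. The rearranged blocks belong to $\mathcal D$ and use exactly the rounded inventory. They define a feasible point of~\eqref{eq:red} of value at least $(1-C\eps)K/\beta$, for some grid and some $\lambda\in\Lambda$ with $\lambda\le\lambda_*+C\eps$. By Lemma~\ref{lem:ip}, we can fix $C_*$ so that the selection in Algorithm~\ref{alg} succeeds, with $\lambda\le1/\kopt(\beta)+C\eps$.

As in~\eqref{eq:super}, the vector $v$ is admissible for $\Pi_{\hat\mu}(\lambda)$, and its total power is at least $(1-C_*\eps)K/\beta$. By~\eqref{eq:round}, it is a $C\eps$-subsolution for $\mu$. Lemmas~\ref{lem:repair} and~\ref{lem:cap}(i) give
\[
\frac1{k_{\mu,\sigma}}=\lambda+C\eps,\qquad\max_xP^\mu_x(u)\le1+C\eps,\qquad\sum_xP^\mu_x(u)\ge(1-C_*\eps)\frac K\beta .
\]
Since $1/\kopt(\beta)\ge\lambda_-$, both estimates follow by taking $\eps$ of order $\eps_0/C$. The last assertion follows from $k_\mu\ge k_{\mu,\sigma}$.

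The offline stage solves $\exp(\eps^{-C})$ rational linear programs of size $\eps^{-C}$. The online stage applies Lemma~\ref{lem:ip} at most $CR^2/\eps$ times. The remaining steps take time polynomial in $\mathsf b$ and $1/\eps$.
\end{proof}

\section{Hardness results}\label{sec:hard}

This section shows the limits of Theorem~\ref{thm:scheme}. We reduce from graph $3$-coloring, which is NP-complete~\cite{GJ}. Section~\ref{sec:tiles} encodes a graph by tiles, Section~\ref{sec:gadget} turns tiles into assemblies, and Section~\ref{sec:np} concludes. Throughout, we take
\begin{equation}\label{eq:onegroup}
G=1,\quad r=6,\quad\alpha=1/300,\quad D\equiv1,\quad\chi\equiv1,\quad\nu\Sigma_f\equiv5,
\end{equation}
so that only the absorption varies. All constants are absolute.

\subsection{A tiling problem}\label{sec:tiles}

A \emph{tile} is a square with a mark on each of its west, east, south and north sides. An array of tiles is \emph{matched} if touching sides carry the same mark. Such puzzles are known to be NP-hard~\cite{DD}. We need a version with many copies of each tile, in which a solution uses every copy. To make the multiplicities independent of the unknown coloring, we permute the colors, as in the zero-knowledge protocol of~\cite{GMW}, and split each color into two shares.

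By adding isolated vertices and repeating edges, we may assume that the graph has $p/2$ vertices and $p$ edges, with $p$ large.

\begin{lemma}\label{lem:tiles}
From the graph one can construct a set of tiles with at most $6p^2$ marks, in which no mark occurs both on a west or east side and on a south or north side. One can also construct an integer $q_0\le Cp^3$ and, for each multiple $q$ of $q_0$, a list $\mathcal T_q$ of $q^2$ of these tiles. The construction takes time polynomial in $q$, and the following hold.
\begin{enumerate}
\item[(i)] If the graph is $3$-colorable, then $\mathcal T_q$ can be arranged in a matched $q\times q$ array whose outer marks are known in advance.
\item[(ii)] Otherwise, the tiles admit no matched $2p\times2p$ array, even with unlimited copies.
\end{enumerate}
\end{lemma}

\begin{proof}
A vector $z\in\F_3^p$ gives vertex $a$ the color $z_a+z_{a+p/2}$. Write the difference of the colors along the $i$-th edge as $\sum_jc_{ij}z_j$. The tiles are the quadruples $(i,j,s,\zeta)$ with $1\le i,j\le p$ and $s,\zeta\in\F_3$, such that $s=0$ if $j=1$, and $s+c_{ij}\zeta\ne0$ if $j=p$. Their west, east, south and north marks are
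\[
(\mathrm h,i,j,s),\quad(\mathrm h,i,j+1,s+c_{ij}\zeta),\quad(\mathrm v,i,j,\zeta),\quad(\mathrm v,i+1,j,\zeta).
\]
Indices are taken modulo $p$, and the last entry is replaced by $0$ in the marks $(\mathrm h,i,1,\cdot)$ and $(\mathrm v,1,j,\cdot)$.

A matched $2p\times2p$ array contains a $p\times p$ array starting at $(i,j)=(1,1)$. In it, column $j$ carries a single value $z_j$, and row $i$ checks that $\sum_jc_{ij}z_j\ne0$. This proves (ii). Conversely, each $z$ which defines a proper coloring gives such a $p\times p$ array. These arrays all have the same outer marks and can be juxtaposed freely.

Let $b=\lceil\log_2p\rceil$. Let $h_a\in\F_3^{b+1}$ consist of a $1$ followed by the binary digits of $a$. Any three distinct vectors $h_a$ are linearly independent, because no affine line of $\F_3^b$ is contained in $\{0,1\}^b$. Given a proper coloring $\omega$, a permutation $\pi$ of $\F_3$ and $\xi\in\F_3^{b+1}$, set
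\[
z_a=\xi\cdot h_a,\qquad z_{a+p/2}=\pi(\omega_a)-z_a .
\]
This gives $N_0=6\cdot3^{b+1}\le Cp^2$ matched arrays.

Let $(\pi,\xi)$ be uniformly distributed, and let $\{a,a'\}$ be the $i$-th edge. The pair $(\pi(\omega_a),\pi(\omega_{a'}))$ is uniform among pairs of distinct colors, and $(z_a,z_{a'})$ is uniform and independent of it. The tile at $(i,j)$ is a fixed function of these four variables and of $z_j$. If column $j$ belongs to $a$ or $a'$, then $z_j$ is itself a fixed function of the four variables. Otherwise, it is uniform and independent of them.

The law of the tile at $(i,j)$ can therefore be computed from the graph alone. Its probabilities are multiples of $1/162$, and $162$ divides $N_0$. For any graph, multiplying them by $N_0$ defines a list of $N_0p^2$ tiles. We set $q_0=pN_0$ and let $\mathcal T_q$ consist of $q^2/(N_0p^2)$ copies of this list. This proves (i).
\end{proof}

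\subsection{From tiles to assemblies}\label{sec:gadget}

Let $a,b:[0,1/2]\to[1/2,33]$ be two functions, to be chosen below. Each side of a $6\times6$ assembly has two corner cells and four middle cells. A side is either \emph{blank} or has a \emph{label} $(s,s')\in[0,1/2]^2$. We give each cell $c$ a value $\psi_c$, and an \emph{expected value} across each of its outer faces. For the middle cells of a side labeled $(s,s')$, read clockwise,
\[
\text{the values are }a(s),\,b(s),\,a(s'),\,b(s'),\qquad\text{the expected values are }b(s),\,a(s),\,b(s'),\,a(s').
\]
All other values and expected values equal $1$. For a neighbor $c'$ of $c$, let $\hat\psi_{c,c'}$ be $\psi_{c'}$ if $c'$ lies in the same assembly, and the expected value otherwise. We define the absorption by
\[
\Sigma_a(c)=5+V_c,\qquad4+V_c=\frac1{\psi_c}\sum_{c'\sim c}\hat\psi_{c,c'} .
\]
Then $\Sigma_a\in[1,265]$, so Assumption~\ref{ass} holds. On an assembly with four blank sides, $V=0$.

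Two facing sides are read in opposite directions. We say that they \emph{fit} if both are blank, or if their labels are $(s,s')$ and $(s',s)$. In that case, all the expected values across the interface are the true ones.

Let $\gamma=1/(12p^2)$, and identify the marks with distinct multiples of $\gamma$ in $(0,1/2]$. A tile becomes an assembly as follows: an east or north side with mark $s$ gets the label $(s,0)$, and a west or south side gets $(0,s)$. Two such assemblies fit only if they have the same orientation and the tiles match. If labels $(s,s')$ and $(t,t')$ do not fit, then
\begin{equation}\label{eq:misfit}
d^2:=(s-t')^2+(s'-t)^2\ge\gamma^2 .
\end{equation}

For a loading $\mu$, the matrix $H=A_\mu-B_\mu$ is the discrete Dirichlet Laplacian plus the potential $V$. If $E_\mu$ is its least eigenvalue, then $1/k_\mu=1+E_\mu/5$, and $u_{\mu,0}$ is the associated eigenvector. For $u=\psi f$, expanding the squares gives
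\begin{equation}\label{eq:gs}
\langle u,Hu\rangle=\sum_{\{c,c'\}}\psi_c\psi_{c'}(f_c-f_{c'})^2+\sum_c\rho_cf_c^2,\qquad\rho_c:=\psi_c(H\psi)_c,
\end{equation}
where the first sum runs over pairs of adjacent cells of the core. A face of $c$ inside the core contributes $\psi_c(\hat\psi_{c,c'}-\psi_{c'})$ to $\rho_c$. A face on the boundary contributes $\psi_c(\hat\psi_{c,c'}+\psi_c)$.

\begin{lemma}\label{lem:yes}
If all interfaces of $\mu$ fit, then $0\le E_\mu\le C/n^2$ and $\pf(\mu,0)\le\beta_0$, where $\beta_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Here $\rho_c$ lies in $[1/C,C]$ on the boundary cells and vanishes elsewhere. The form~\eqref{eq:gs}, denoted by $\mathcal E(f)$, is therefore comparable to the standard Dirichlet form on $\Z^2$ of $f$ extended by zero. A cutoff function gives $0\le E_\mu\le C/n^2$.

The Nash inequality on $\Z^2$ gives $\|f\|_2^4\le C\mathcal E(f)\|f\|_1^2$. For a symmetric sub-Markov semigroup, this inequality implies that the $\ell^1\to\ell^\infty$ norm at time $t$ is at most $C/t$~\cite[Theorem~2.1]{CKS}. We apply this to $\exp(-t\psi^{-1}H\psi)$ with $t=n^2$, and to the eigenvector $f=u_{\mu,0}/\psi$. We obtain $\|f\|_\infty\le Cn^{-2}\|f\|_1$, which bounds the peaking factor.
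\end{proof}

\subsection{Multiplication factor and peaking factor}\label{sec:np}

\begin{theorem}[Hardness]\label{thm:hard}
Consider inventories satisfying~\eqref{eq:onegroup} and Assumption~\ref{ass}, with no absorber.
\begin{enumerate}
\item[(i)] It is NP-hard to approximate $\max_\mu k_\mu$ with relative error $1/K$.
\item[(ii)] For every $\delta\in(0,1)$, it is NP-hard to distinguish the inventories with $\min_\mu\pf(\mu,0)\le\beta_0$ from those with $\min_\mu\pf(\mu,0)\ge K^{1-\delta}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, statement (i) rules out a running time polynomial in $1/\eps_0$ in Theorem~\ref{thm:scheme}, and statement (ii) rules out a version of that theorem with a peaking bound and $\sigma=0$. The proof of (i) uses Neumann bracketing, as do the studies~\cite{BLS,KN} of the bottom of the spectrum of random Schr\"odinger operators.
\end{remark}

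\begin{proof}[Proof of (i)]
Take $a(s)=b(s)=1+s$, $n=2p^4q_0$, and the inventory $\mathcal T_n$. If the graph is $3$-colorable, Lemmas~\ref{lem:tiles} and~\ref{lem:yes} give a loading with $E_\mu\le C/n^2\le Cp^{-10}$.

Assume that it is not, and let $\mu$ be any loading. Each expected value now equals the value of the cell itself. Hence, for $u=\psi f$,
\[
\langle u,Hu\rangle\ge\sum_{\substack{\{c,c'\}\text{ in the}\\\text{same assembly}}}\psi_c\psi_{c'}(f_c-f_{c'})^2+\sum_{\substack{\{c,c'\}\text{ in different}\\\text{assemblies}}}(u_c-u_{c'})^2 .
\]
Partition the core into squares $Q$ of side $2p$, and let $\mathcal E_Q$ be the sum of the terms with both cells in $Q$. Since $\psi=1$ on corner cells, any two cells of $Q$ are joined by $O(p)$ steps, on each of which $|f_c-f_{c'}|\le\mathcal E_Q^{1/2}$. The oscillation of $f$ on $Q$ is thus at most $Cp\,\mathcal E_Q^{1/2}$.

By Lemma~\ref{lem:tiles}(ii), $Q$ contains facing cells with $|\psi_c-\psi_{c'}|\ge\gamma$. For these cells, $|\psi_cf_c-\psi_{c'}f_{c'}|\le\mathcal E_Q^{1/2}$, so that $\gamma|f_c|\le Cp\,\mathcal E_Q^{1/2}$. It follows that
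\[
\sum_{c\text{ in }Q}u_c^2\le Cp^4\gamma^{-2}\mathcal E_Q\le Cp^8\mathcal E_Q .
\]
Summing over $Q$ gives $E_\mu\ge p^{-8}/C$. For large $p$, the values of $\max_\mu k_\mu$ in the two cases are separated by a relative gap of at least $p^{-8}/C$, whereas $1/K\le p^{-10}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $a(s)=32+s$ and $b(s)=1-s$. Let $M=6p^4$, let $q$ be the least multiple of $q_0$ larger than $4M^2$, and let $n\ge q+2$ be a multiple of $M$, fixed below. The inventory consists of $\mathcal T_q$, of $4q$ \emph{frame} assemblies, and of assemblies with four blank sides. A frame assembly has three blank sides and one labeled side, which fits one of the outer sides of the array in Lemma~\ref{lem:tiles}(i). If the graph is $3$-colorable, there is a loading in which all interfaces fit, and its peaking factor is at most $\beta_0$.

Assume that it is not. We claim that every loading satisfies
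\begin{equation}\label{eq:bind}
E_\mu\le-p^{-6}/C .
\end{equation}
Suppose first that a labeled side faces a blank side. Let $c$ be the first middle cell of the labeled side, and let $c'$ be the cell facing it. Then $4+V_c\le1/8$ and $4+V_{c'}=4$, and neither cell touches the boundary of the core. The vector equal to $4$ at $c$, to $1$ at $c'$ and to $0$ elsewhere has energy at most $2+4-8=-2$. Hence $E_\mu\le-2/17$.

Suppose now that this does not happen, so that tiles are adjacent only to tiles and frame assemblies. Partition the core into squares of side $M$. A square which contains a tile, but not only tiles, contains a frame assembly. Such squares hold at most $4qM^2<q^2$ tiles in total. Some square $Q$ is therefore filled with tiles.

Let $0\le f\le1$ be supported in $Q$, vanish on its outer layer of cells, equal $1$ on its middle square of side $M/3$, and vary by at most $C/M$ between adjacent cells. The first sum in~\eqref{eq:gs} is then at most $C$. Consider an interface in $Q$ with labels $(s,s')$ and $(t,t')$, and let $d$ be as in~\eqref{eq:misfit}. On its eight middle cells, $|\rho_c|\le Cd$ and
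\[
\sum\rho_c=2\big(a(s)-a(t')\big)\big(b(s)-b(t')\big)+2\big(a(s')-a(t)\big)\big(b(s')-b(t)\big)=-2d^2 .
\]
If $\bar f$ is the value of $f$ at one of these cells, their contribution to~\eqref{eq:gs} is at most
\[
-2d^2\bar f^2+Cd\,(\bar f/M+1/M^2)\le-d^2\bar f^2+C/M^2 .
\]
There are at most $2M^2$ interfaces in $Q$, and $\rho$ vanishes on all other cells of the support of $f$. The middle square splits into $p^6$ squares of side $2p$. By Lemma~\ref{lem:tiles}(ii), each of them contains an interface with $d\ge\gamma$. Thus
\[
\langle\psi f,H\psi f\rangle\le C-p^6\gamma^2=C-p^2/144,\qquad\|\psi f\|_2^2\le Cp^8 .
\]
This proves~\eqref{eq:bind} for large $p$.

Finally, let $u=u_{\mu,0}>0$, and sum the equation $Hu=E_\mu u$ over all cells. The Dirichlet Laplacian contributes a nonnegative amount. The potential satisfies $V>-4$, and it vanishes outside $36(q^2+4q)$ cells. Therefore $|E_\mu|\,\|u\|_1\le Cq^2\|u\|_\infty$, and
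\[
\pf(\mu,0)\ge\frac{K\|u\|_\infty}{\|u\|_1}\ge\frac K{Cp^6q^2}.
\]
Since $q$ is bounded by a polynomial in $p$, we can choose $n$, also polynomial in $p$, such that the right-hand side is at least $K^{1-\delta}$ and $K^{1-\delta}>\beta_0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AC} G. Allaire and C. Castro, \emph{A new approach for the optimal distribution of assemblies in a nuclear reactor}, Numer. Math., 89 (2001), pp.~1--29.

\bibitem{Ba} B. S. Baker, \emph{Approximation algorithms for NP-complete problems on planar graphs}, J. ACM, 41 (1994), pp.~153--180.

\bibitem{BLS} J. Baker, M. Loss, and G. Stolz, \emph{Minimizing the ground state energy of an electron in a randomly deformed lattice}, Comm. Math. Phys., 283 (2008), pp.~397--415.

\bibitem{BW} M. A. Berger and Y. Wang, \emph{Bounded semigroups of matrices}, Linear Algebra Appl., 166 (1992), pp.~21--27.

\bibitem{Ca} Y. Capdeboscq, \emph{Homogenization of a neutronic critical diffusion problem with drift}, Proc. Roy. Soc. Edinburgh Sect. A, 132 (2002), pp.~567--594.

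\bibitem{CKS} E. A. Carlen, S. Kusuoka, and D. W. Stroock, \emph{Upper bounds for symmetric Markov transition functions}, Ann. Inst. H. Poincar\'e Probab. Statist., 23 (1987), pp.~245--287.

\bibitem{CDELM} Y. Conjungo Taumhas, G. Dusson, V. Ehrlacher, T. Leli\`evre, and F. Madiot, \emph{Reduced basis method for non-symmetric eigenvalue problems: application to the multigroup neutron diffusion equations}, arXiv:2307.05978, 2023.

\bibitem{CEDLM} Y. Conjungo Taumhas, V. Ehrlacher, G. Dusson, T. Leli\`evre, and F. Madiot, \emph{An application of reduced basis methods to core computation in APOLLO3}, arXiv:2311.13902, 2023.

\bibitem{DD} E. D. Demaine and M. L. Demaine, \emph{Jigsaw puzzles, edge matching, and polyomino packing: connections and complexity}, Graphs Combin., 23 (2007), pp.~195--208.

\bibitem{FL} W. Fernandez de la Vega and G. S. Lueker, \emph{Bin packing can be solved within $1+\varepsilon$ in linear time}, Combinatorica, 1 (1981), pp.~349--355.

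\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{GMW} O. Goldreich, S. Micali, and A. Wigderson, \emph{Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems}, J. ACM, 38 (1991), pp.~691--729.

\bibitem{HW} J. M. Hammersley and D. J. A. Welsh, \emph{Further results on the rate of convergence to the connective constant of the hypercubical lattice}, Quart. J. Math., 13 (1962), pp.~108--110.

\bibitem{HN} N. Hatano and D. R. Nelson, \emph{Localization transitions in non-Hermitian quantum mechanics}, Phys. Rev. Lett., 77 (1996), pp.~570--573.

\bibitem{HT} G. H. Hobson and P. J. Turinsky, \emph{Automatic determination of pressurized water reactor core loading patterns that maximize beginning-of-cycle reactivity within power-peaking and burnup constraints}, Nucl. Technol., 74 (1986), pp.~5--13.

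\bibitem{HM} D. S. Hochbaum and W. Maass, \emph{Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM, 32 (1985), pp.~130--136.

\bibitem{KN} F. Klopp and S. Nakamura, \emph{Spectral extrema and Lifshitz tails for non-monotonous alloy type models}, Comm. Math. Phys., 287 (2009), pp.~1133--1143.

\bibitem{KGS} W. Kubinski, G. Giorgi, and M. Segond, \emph{Parallel simulated annealing, genetic algorithms, and hybrid method applied to the multiobjective optimization of the nuclear in-core fuel management}, Nucl. Sci. Eng., 200 (2026), pp.~S625--S643.

\bibitem{Th} L. Thevenot, \emph{An optimality condition for the assembly distribution in a nuclear reactor}, Math. Models Methods Appl. Sci., 15 (2005), pp.~407--435.

\end{thebibliography}
\end{document}
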